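\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bP}{{\bf P}}
\newcommand{\be}{{\bf e}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bv}{{\bf v}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\tr}{\textrm{tr}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sim}{Sim}

\allowdisplaybreaks

\title{Deducing a Random Walk from Its Occupation Times Can Be as Hard as Worst-Case Lattice Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A walker crosses a known graph by simple random walk, and we are told how many times it visited each vertex. Can we find some walk with those occupation times? We construct an efficiently samplable family of graphs, of unbounded degree, on which any polynomial-time algorithm with non-negligible success would approximate the shortest independent vectors problem within a factor $n^{13}$ on all lattices of dimension $n$, for infinitely many $n$. Under a standard lattice assumption, therefore, forgetting the order of a random walk is a one-way function. When several walkers start from prescribed vertices and their counts are pooled, we obtain a characterization: a hard family of graphs exists if and only if there is a one-way family of maps whose output bits each depend on at most four input bits. Any one-way function computable in logarithmic space suffices. Both results come from a graph whose occupation times disclose a chosen linear function of the walkers' starting points and almost nothing else about them. We close with some open problems.
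\end{abstract}

\section{Introduction}

Records of movement on a graph often keep the places and lose the order. Here are three instances.
\begin{enumerate}
\item A study of puzzle solving tallies how often each position was reached, but does not store the moves.
\item Routers report that a message passed through them, but their clocks cannot say which saw it first \cite{RFN}.
\item A text produced by a Markov model is stored as a list of word counts.
\end{enumerate}

Cooper \cite{C} modeled the first situation by a random walk on a vertex-weighted graph, running from an in-vertex to an out-vertex. He asked how to deduce the weights from the vector of occupation times, which he called the {\it trace}. One of his open problems asks what is gained by knowing more about the routes. Statistically, nothing is gained. Routes with the same trace have the same probability, so the trace is sufficient for the weights (see Maystre and Grossglauser \cite{MG}). In principle one can regenerate the discarded data by drawing a uniformly random route with the observed trace. Rabbat, Figueiredo and Nowak \cite{RFN}, who infer networks from unordered walks, would ideally draw from the corresponding conditional law, and use importance sampling instead.

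We ask whether such a draw can be made efficiently, or even whether one route with the observed trace can be found. For an arbitrary vector of counts this includes the Hamiltonian path problem. The trace of a random walk, however, is far from arbitrary. The graph is fixed and public before the walk begins, and the walker has no memory with which to carry out a computation. There are also reasons to expect an algorithm. Choosing edge multiplicities with the right degrees is a matching problem, and Euler's theorem turns any connected choice into a walk. Only connectivity stands in the way, and Hamiltonian cycles planted in random graphs are often easy to find \cite{BFS}.

We show that the problem can nevertheless be cryptographically hard, even for the ``novice'' of \cite{C}, who chooses each neighbor with equal probability. For one walker, Theorem \ref{thm:one} derives this from the worst-case hardness of approximating lattice problems within polynomial factors. For several walkers with prescribed starting points and pooled counts, Theorem \ref{thm:many} identifies the exact assumption needed, namely the existence of one-way families of local maps. Our graphs are specially constructed and have large degrees. The results concern routes, and do not say that the weights are hard to estimate.

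We know of no earlier average-case hardness theorem for this problem. Worst-case hardness is known for related inference from aggregate counts \cite{SSKD}. Recent work on traces treats questions of information, such as what the law of the occupation times determines about a chain \cite{P}, or how well a walk's starting point can be located \cite{GKP}. Any one-way function yields hard planted Hamiltonian path instances through NP-completeness, but there the solution is not produced by a random walk on a graph chosen beforehand. Walks are used for hashing in \cite{CLG}, where the graph is exponentially large and only the endpoint is shown. Our construction owes something to the exclusive-or gadget of Garey, Johnson and Tarjan \cite{GJT}, and to De Loera and Onn's encoding of linear systems in the margins of three-way tables \cite{DO}. The added difficulty is that we cannot steer the walker through a gadget. We must account for everything it is likely to do.

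The next section fixes the model and states the two theorems. We then build a graph that computes sums in a finite abelian group, and apply it first to one walker and then to several. The last section lists open problems.

\section{The Model}

A {\it maze} is a finite connected simple graph with positive vertex weights $\rho$, distinct in-vertices $s_1,\ldots,s_N$, and a nonempty set of other vertices called out-vertices. (A set of out-vertices occurs already in the chess example of \cite{C}.) A {\it route} $\omega$ is a list of $N$ walks, the $i$th of which begins at $s_i$ and ends at its first out-vertex. Its trace $\tr_\omega(v)$ is the total number of visits to $v$. In a {\it random route} the walkers move independently, choosing neighbors with probability proportional to weight. Equivalently, the edge $xy$ has conductance $\rho(x)\rho(y)$. We use the standard electrical formulas for hitting probabilities and commute times \cite{LP}. The maze is {\it unweighted} if $\rho\equiv1$.

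An algorithm is {\it efficient} if it is randomized and runs in time polynomial in a parameter $n$. A quantity is {\it negligible} if it is $n^{-\omega(1)}$. Estimates are for large $n$. Two random variables are {\it $\epsilon$-close} if their total variation distance is at most $\epsilon$.

A {\it family of mazes} is an efficient algorithm that outputs an unweighted maze. To {\it retrace} the maze is to output, given the maze and the trace of a random route, any route with that trace. The family is {\it one-way} if every efficient algorithm retraces it with negligible probability. A simple random walk stops after at most $|V|^3$ steps on average, so random routes can be generated efficiently up to an exponentially small error, which we ignore.

The shortest independent vectors problem (SIVP) asks for $n$ linearly independent vectors in a given $n$-dimensional lattice, the longest of which is as short as possible. A standard assumption of lattice cryptography is that no efficient algorithm approximates it within a polynomial factor.

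\begin{theorem} \label{thm:one}
There is a family of bipartite mazes with one walker that has the following properties.
\begin{enumerate}
\item If an efficient algorithm retraces it with non-negligible probability, then an efficient algorithm approximates SIVP within a factor $n^{13}$ on every lattice of dimension $n$, for infinitely many $n$.
\item With probability $1-o(1)$, the walker visits no vertex twice.
\end{enumerate}
\end{theorem}

By the second property, the hard task is usually just to find a Hamiltonian path, with the correct ends, in the subgraph induced by the visited vertices.

A map between sets of bit strings is {\it local} if each output bit depends on at most four input bits. A {\it one-way family of local maps} is an efficient algorithm that outputs a local map $f$, such that no efficient algorithm, given $f$ and $f(x)$ for uniform $x$, finds a preimage with non-negligible probability. Applebaum, Ishai and Kushilevitz \cite{AIK} proved that such a family exists if some one-way function is computable in logarithmic space.

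\begin{theorem} \label{thm:many}
A one-way family of mazes, with polynomially many walkers allowed, exists if and only if a one-way family of local maps exists.
\end{theorem}

We shall build weighted mazes and remove the weights afterwards. The device is the splitting of a vertex into twins, used for another purpose in \cite{C}.

\begin{lemma} \label{lem:twins}
Let $K$ be a positive integer. Suppose that the in-vertices of a maze have weight $1/K$ and that all other weights are integers. Replace each vertex $v$ by $K\rho(v)$ twins and each edge by a complete bipartite graph. If $K$, the weights and the size of the maze are polynomially bounded, then an efficient algorithm for retracing the resulting unweighted maze gives one for the original, with the same success probability.
\end{lemma}
\begin{proof}
The unweighted random route projects to the weighted one. Given the projection, the twins visited are independent and uniform. So we distribute each count at random among the twins, retrace, and project the answer.
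\end{proof}

\section{A Graph That Adds}

Fix $g_1,\ldots,g_m\in\Z_q^d$ and large integers $Z$ and $W$, with $Z$ dividing $W$. Let $S\subset\Z_q^d$ consist of all multiples of the unit vectors $\be_i$, together with all vectors obtained from some $g_j$ by setting a (possibly empty) final segment of its coordinates to zero.

The {\it core} has four sets of {\it hubs}, and each hub $h$ carries a label $\lambda(h)\in\Z_q^d$.
\begin{itemize}
\item $L$ consists of hubs $l_s$ labeled $s$, for $s\in S$, and {\it ports} $p_j$ labeled $g_j$.
\item $R$ consists of hubs $r_s$ labeled $s$, for $s\in S$.
\item $L'$ consists of hubs $l'_s$ labeled $s$, for $s\in S+S$.
\item $R'$ consists of a single hub $r'$ labeled $0$.
\end{itemize}
For each pair $(l,r)\in L\times R$, let $l'\in L'$ be the hub for which
\begin{equation} \label{eq:labels}
\lambda(l)+\lambda(r)=\lambda(l')+\lambda(r'),
\end{equation}
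and attach $W$ {\it ladders} to these four hubs. A ladder has its own vertices $a,b,a',b'$, lying on the two paths
$$
l - a - b - r \qquad\textrm{and}\qquad l' - a' - b' - r'.
$$
It also has $W$ {\it rungs}, each a pair of new vertices $u,u'$ lying on a path $a - u - u' - a'$. The hubs in $L\cup L'$ and all vertices $b,b'$ have weight $W$. The other core vertices have weight $1$. The core is bipartite, with $L$, $R'$ and the vertices $b,u,a'$ forming one class.

A {\it room} consists of a core, a {\it gate} of weight $W/Z$ joined to $l_0$, and at most $m$ {\it side vertices}. These have weight at most $W$, and all their neighbors lie in $L$. Only the gate may have neighbors outside the room. Edges with exactly one end in the core are {\it boundary edges}.

The {\it flux} of a collection of walks is the sum, over all crossings of boundary edges in either direction, of the label of the hub involved. The collection is {\it tame} if no ladder and no rung is entered more than once in all.

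\begin{lemma} \label{lem:rigid}
Let $\omega$ and $\tilde\omega$ be collections of walks that begin and end outside the core and have the same trace on the core. If $\omega$ is tame, then they have the same flux.
\end{lemma}
\begin{proof}
Let $\delta(e)$ be the number of crossings of the edge $e$ by $\tilde\omega$, minus the number by $\omega$. At each core vertex $v$ we have
\begin{equation} \label{eq:degree}
\sum_{e\ni v}\delta(e)=0.
\end{equation}
Sum (\ref{eq:degree}) over the core, with opposite signs on the two classes. Since all boundary edges meet $L$, the total of $\delta$ on them is zero. Now sum (\ref{eq:degree}) in turn over $L\cup L'$, over $R\cup R'$, over the vertices $b,b'$, and over the vertices $a,a'$. We find that $\delta$ has total zero on each of the following sets: the edges $la,l'a'$; the edges $br,b'r'$; the edges $ab,a'b'$; and the edges $au,a'u'$.

The two collections visit the same ladders and rungs. The edges leaving a visited ladder or rung are crossed exactly twice in all by $\omega$, and at least twice by $\tilde\omega$. Because the totals agree, $\delta$ sums to zero on the four edges leaving each ladder, and on the two edges leaving each rung.

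In a rung, (\ref{eq:degree}) gives $\delta(au)=\delta(a'u')$, so both vanish. In a ladder, it then gives $\delta(la)=\delta(br)$ and $\delta(l'a')=\delta(b'r')$, and these two numbers are opposite. By (\ref{eq:labels}), each ladder contributes nothing to the vanishing sum $\sum_h\lambda(h)\sum_{e\ni h}\delta(e)$, taken over all hubs. What remains of that sum is the difference of the fluxes.
\end{proof}

A {\it tour} is a random walk started in $L$ and stopped at the gate. To analyze tours, {\it collapse} the room by identifying the $W$ ladders of each pair, and the rungs within them. After division by $W^2$, every collapsed core edge has conductance $1$, the edge to the gate has conductance $1/Z$, and an edge to a side vertex $v$ has conductance $\rho(v)/W\leq1$. A tour projects to the random walk on this network. Given the projection, each entry into a ladder or rung picks one of $W$ copies, uniformly and independently.

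The collapsed room has size polynomial in $q,d,m$, and every hub in $L\cup R\cup R'$ is within six core edges of $l_0$. This has two consequences.

First, the commute time formula bounds the expected length of a tour by $Z$ times a polynomial in $q,d,m$. Collapsed walks of total length $\ell$ lift to a tame collection except with probability at most $\ell^2/W$. Hence:
\begin{itemize}
\item[(T)] Any $N$ independent tours are together tame with probability at least $1-\epsilon$, once $W$ exceeds a suitable polynomial in $q,d,m,N,Z,1/\epsilon$.
\end{itemize}

Second, let $h\in R\cup R'$. From any vertex other than the gate, the walk reaches the gate before $h$ with probability at most $6/Z$. So the number $\tau(h)$ of visits to $h$ in a tour satisfies
\begin{equation} \label{eq:often}
\bP(\tau(h)<t)\leq 6t/Z \qquad (t=1,2,\ldots).
\end{equation}

We next show that the trace reveals little besides the flux. The tool is a statement about general Markov chains. Consider a chain on finitely many states that is eventually absorbed at a sink. Its steps $e$ form a countable set, and each has a tail $e^-$, a head $e^+$ and a probability $p_e>0$. Several steps may have the same ends. Start $\bs(h)$ independent walkers at each state $h$. Let $\cN_\bs$ be the vector counting the uses of each step, and $\tau(h)$ the number of visits to $h$.

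\begin{lemma} \label{lem:shift}
Let $\bs$ and $\bs'$ have the same number of walkers. Let $k$ be a finitely supported integer vector such that, for every state $h$ other than the sink,
$$
\sum_{e^-=h}k_e=0, \qquad \sum_{e^+=h}k_e=\bs(h)-\bs'(h).
$$
For any positive numbers $\mu_e$, the total variation distance between $\cN_\bs+k$ and $\cN_{\bs'}$ is at most
\begin{equation} \label{eq:shift}
\bP_\bs\big(p_e\tau(e^-)<\mu_e \textrm{ for some } e\in\supp k\big)+9\sum_e |k_e|\,\mu_e^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
We first derive Whittle's formula \cite{W} for several walkers. Give each state a stack of independent steps, and let a walker always take the first unused entry. Let $\nu\geq0$ be a finitely supported integer vector, put $\tau(h)=\sum_{e^-=h}\nu_e$, and suppose that $\tau(h)=\bs(h)+\sum_{e^+=h}\nu_e$ for all $h$. Then $\cN_\bs=\nu$ if and only if two conditions hold: the first $\tau(h)$ entries of the stacks have counts $\nu$, and the last of these entries form a tree directed to the sink.

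Necessity holds because last exits cannot form a cycle. For sufficiency, the degree condition shows that the walkers never need further entries, and that the entries left over have equal in- and out-degree everywhere. If any were left over, then a tree step would be, as would all later steps along the tree. One of these enters the sink, which is impossible. Therefore
\begin{equation} \label{eq:whittle}
\bP(\cN_\bs=\nu)=\Big(\sum_{T}\prod_{e\in T}\nu_e\Big)\prod_{h:\,\tau(h)>0}(\tau(h)-1)!\;\prod_e\frac{p_e^{\nu_e}}{\nu_e!},
\end{equation}
where $T$ ranges over such trees on the visited states.

We may assume that $|k_e|\leq\mu_e^{1/2}$, since otherwise (\ref{eq:shift}) exceeds $1$. Let $S_e(t)$ count the occurrences of $e$ among the first $t$ entries of its stack, and set
$$
\eta_e=\frac{|k_e|}{\mu_e}+\sup_{t\geq\mu_e/p_e}\left|\frac{S_e(t)}{p_et}-1\right|.
$$
Doob's $L^2$ inequality for the reverse martingale $S_e(t)/t$ gives $\bE\eta_e\leq3\mu_e^{-1/2}$.

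Take $\nu=\cN_\bs$. Suppose that the event in (\ref{eq:shift}) fails and that $3\sum|k_e|\eta_e<1$. For $e\in\supp k$, every integer from $\nu_e$ to $\nu_e+k_e$ is then within a factor $1\pm\eta_e$ of $p_e\tau(e^-)$. The vector $\nu+k$ satisfies the degree condition for $\bs'$, with the same $\tau$. In passing from $\nu$ to $\nu+k$, the last product in (\ref{eq:whittle}) is multiplied by
$$
\prod_e p_e^{k_e}\frac{\nu_e!}{(\nu_e+k_e)!}=\prod_e \big(p_e\tau(e^-)\big)^{k_e}\frac{\nu_e!}{(\nu_e+k_e)!}\geq\prod_e(1-\eta_e)^{|k_e|},
$$
where the equality uses $\sum_{e^-=h}k_e=0$. Each term of the sum over trees is multiplied by at least $\prod_{e\in\supp k}(1-2\eta_e)$. Thus
$$
\frac{\bP(\cN_{\bs'}=\nu+k)}{\bP(\cN_\bs=\nu)}\geq1-3\sum_e|k_e|\eta_e.
$$
The distance is the expected positive part of one minus this ratio, and the bound follows.
\end{proof}

We apply this with the hubs as states and the gate as sink. The steps are the {\it passages}: collapsed walks from a hub to the next hub reached, or to the gate. Each pair $(l,r)$ has two {\it special} passages,
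\begin{align*}
e&=(r,b,a,u,u',a',b',a',u',u,a,l),\\
e'&=(r',b',a',u',u,a,b,a,u,u',a',l').
\end{align*}
Each has probability at least $2^{-6}3^{-4}/(|L||R|)$. Their ends differ, but their interiors leave identically distributed traces in the uncollapsed room: $a$ and $a'$ are visited twice, $b$ and $b'$ once, and two random rungs are crossed.

Call an integer vector $k$ {\it invisible} if it is supported on special passages, if $k_{e'}=-k_e$ for each pair, and if $\sum_{e^-=h}k_e=0$ for each hub $h$. Adding an invisible vector to the passage counts does not change the conditional law of the trace, provided the counts remain nonnegative.

\begin{lemma} \label{lem:lattice}
Let $y$ be an integer vector on the hubs, supported on $L$, with $\sum y_l=0$ and $\sum y_l\lambda(l)=0$. There is an invisible $k$ with $\sum_{e^+=h}k_e=y_h$ for every hub $h$. If $Z$ exceeds a suitable polynomial in $q,d,m,\|y\|_1,1/\epsilon$, then the $\mu_e$ can be chosen so that the passages in $\supp k$ contribute at most $\epsilon$ to (\ref{eq:shift}), for any tours.
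\end{lemma}
\begin{proof}
Regard hubs as basis vectors, and put $\Delta_{l,r}=l+r-l'-r'$. Suppose that $y=\sum c_{l,r}\Delta_{l,r}$. Give the special passages of $(l,r)$ the coefficients $c_{l,r}$ and $-c_{l,r}$. The coordinates in $R\cup R'$ then show that the sums over tails vanish, and those in $L\cup L'$ give the required sums over heads.

To find the $c_{l,r}$, write $[l]=l-l_0$. If $h_1,h_2,h_3\in L$ have labels $s,t,s+t$, then
$$
[h_3]-[h_1]-[h_2]=\Delta_{h_3,r_0}-\Delta_{h_1,r_t}+\Delta_{l_0,r_t}-\Delta_{h_2,r_0}.
$$
By the choice of $S$, $O(dq)$ such relations reduce any $[l]$ to $\sum_i\lambda(l)_i[l_{\be_i}]$, where $0\leq\lambda(l)_i<q$. Also, $q$ relations reduce $q[l_{\be_i}]$ to zero. So $y=\sum y_l[l]$ reduces to zero, and we obtain $k$ with $\|k\|_1=O(dq\|y\|_1)$.

Take $\mu_e=(18\|k\|_1/\epsilon)^2$ on $\supp k$. The sum in (\ref{eq:shift}) contributes $\epsilon/2$. Special passages have inverse polynomial probability and tails in $R\cup R'$, so by (\ref{eq:often}) the event contributes at most $\epsilon/2$ when $Z$ is large enough.
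\end{proof}

Taking $y=\bs-\bs'$ gives the following.

\begin{cor} \label{cor:hide}
Let $Z$ exceed a suitable polynomial in $q,d,m,N,1/\epsilon$. If two lists of $N$ hubs in $L$ have the same sum of labels, then the pooled traces of independent tours from the two lists are $\epsilon$-close.
\end{cor}

\section{One Walker}

We use the reduction of Ajtai \cite{Aj}, as sharpened by Micciancio and Regev \cite{MR} and by Gentry, Peikert and Vaikuntanathan \cite[Proposition 5.7]{GPV}. Let $m$, $\beta$ and the prime $q$ be polynomially bounded, with $q\geq\beta\cdot\omega(\sqrt{n\log n})$. Suppose that an efficient algorithm, given a uniformly random $A\in\Z_q^{n\times m}$, finds with non-negligible probability an integer vector $z$ such that
\begin{equation} \label{eq:sis}
Az\equiv0 \pmod q, \qquad 0<\|z\|_2\leq\beta.
\end{equation}
Then SIVP can be efficiently approximated in the worst case within $\beta\cdot\tilde O(\sqrt n)$, in those dimensions where the algorithm succeeds.

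Put $m=n^2$, $B=m^4$ and $\beta=320n^{12}$, and let $q$ be the least prime above $n^{13}$. Build the core whose port labels $g_j$ are the columns of $A$. Add side vertices $w_1,\ldots,w_m$ of weight $BW/Z$, where $Z\geq B$, and join $w_j$ to $l_0$ and $p_j$. For walks in this room, let $x_j$ count the crossings of the edge $w_jp_j$. Since $l_0$ has label zero, the flux is $Ax$.

\begin{lemma} \label{lem:guess}
Let $Z$ be a sufficiently large polynomial in $n$. For every $A$, no function of the trace of a tour from $l_0$ equals that tour's vector $x$ with probability greater than $0.6$.
\end{lemma}
\begin{proof}
Since $2^m>q^n$, there is a nonzero $z\in\{-1,0,1\}^m$ with $Az\equiv0$. Give the passage $(l_0,w_j,p_j)$ the coefficient $z_j$, and the passage $(l_0,w_j,l_0)$ the coefficient $-z_j$. Add the invisible vector of Lemma \ref{lem:lattice} for $y=-\sum z_j(p_j-l_0)$ and $\epsilon=1/n$. The resulting $k$ satisfies the hypothesis of Lemma \ref{lem:shift} with $\bs'=\bs$.

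Let $\pi$ be the probability of stepping from $l_0$ to the gate. Then $\tau(l_0)$ is geometric with parameter $\pi$, and each of the $2m$ passages just named has probability $B\pi/2$. Take $\mu_e=m^3$ for these. They contribute at most
$$
\bP\big(\tau(l_0)<2/(m\pi)\big)+18m^{-1/2}\leq 2/m+18m^{-1/2}
$$
to (\ref{eq:shift}). So $\cN_\bs+k$ and $\cN_\bs$ are $o(1)$-close.

Adding $k$ preserves the conditional law of the trace and adds $z$ to $x$. Hence any guess is equal to $x$ and to $x+z$ with probabilities that differ by $o(1)$. These two events are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Choose $A$ uniformly. Take $n$ copies of its room, with gates $o_1,\ldots,o_n$, and join them along a path
$$
v_0,\ o_1,\ v_1,\ o_2,\ \ldots,\ o_n,\ v_n.
$$
The in-vertex is $v_0$, of weight $1/K$. The other $v_i$ have weight $W$, and $v_n$ is the out-vertex. Choose $Z$, then $W$, then $K$ to be sufficiently large polynomials in $n$, and remove the weights by Lemma \ref{lem:twins}. The graph is bipartite.

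The expected length of the walk has a polynomial bound independent of $K$. Each step returns to $v_0$ with probability at most $1/K$, and two visits to any other vertex use the same twin with probability at most $1/K$. This proves the second assertion.

For the first, Lemma \ref{lem:twins} lets us work in the weighted maze. Given $A$, generate a random route $\omega$ and pass its trace to the retracing algorithm, obtaining $\tilde\omega$. We claim that, outside an event of probability $e^{-\Omega(n)}$, if $\tilde\omega$ is a route with the correct trace, then $x(\omega)-x(\tilde\omega)$ solves (\ref{eq:sis}) in at least one room. Since we can test every room, the claim proves the theorem.

Let $I$ be the set of rooms in which $\omega$ makes a tour. At its first visit to each gate, the walker enters the room with probability at least $1/3$. From $o_i$, it reaches $v_n$ before entering room $i$ with probability at least $1/(2n)$, by the series law. So, except with probability $e^{-\Omega(n)}$, we have $|I|\geq n/4$ and no room has more than $2n^2$ tours. Condition on $A$ and on the steps taken outside the tours, and assume these two bounds. The tours are now independent.

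Call a room {\it good} if its tours are together tame and visit the side vertices at most $160n^2mB$ times. The total collapsed conductance at $w_j$ is $2B$ times that of the edge to the gate, so a tour visits $w_j$ an expected $2B$ times. By Markov's inequality and (T), each room is good with probability at least $19/20$. Except with probability $e^{-\Omega(n)}$, at least nine tenths of the rooms in $I$ are good.

Suppose that $\tilde\omega$ has the correct trace. In a good room, Lemma \ref{lem:rigid} gives $Ax(\omega)\equiv Ax(\tilde\omega)$. Both $x_j(\omega)$ and $x_j(\tilde\omega)$ lie between $0$ and $2\,\tr_\omega(w_j)$, so
$$
\|x(\omega)-x(\tilde\omega)\|_2\leq320n^2mB=\beta.
$$

It remains to bound the number $Q$ of rooms in $I$ where $x(\tilde\omega)=x(\omega)$. Reveal the algorithm's random choices, the trace of the first tour in each room, and all later tours. This determines $\tilde\omega$, while the first tours remain conditionally independent. Equality in room $i$ now amounts to a correct guess of the vector $x$ of its first tour. The conditional probability of this is at most $\pi_i$, the largest conditional probability of any value of that vector. The $\pi_i$ are independent, and have mean at most $0.6$ by Lemma \ref{lem:guess}. Therefore $\bE\,2^Q\leq1.6^{|I|}$, and
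$$
\bP(Q\geq0.9|I|)\leq(1.6/2^{0.9})^{|I|}=e^{-\Omega(n)}.
$$
Outside these exceptional events, some good room has a nonzero difference.
\end{proof}

\section{Several Walkers}

An {\it additive map} has the form
$$
\Phi(X)=\phi_1(X_1)+\cdots+\phi_N(X_N)\in\F_2^d,
$$
where $X_i$ ranges over a finite set $\Omega_i$ and each $\phi_i$ is given by its full table. The input $X$ is always uniform on $\prod\Omega_i$. A room can evaluate such a map, with the first step of walker $i$ choosing $X_i$. Our task is therefore to pass from local maps to additive maps whose tables have polynomial size.

This is close to the problem of additive randomized encodings, introduced by Halevi, Ishai, Kushilevitz and Rabin \cite{HIKR} and solved with statistical security by Bitansky, Erabelli, Garg and Ishai \cite{BEGI}. Here, however, each party may hold only $O(\log n)$ bits, including its randomness, so we need a separate argument.

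Let $F$ be a map constructed from $f$, possibly at random. Following the notion of randomized encoding in \cite{AIK}, say that $F$ {\it encodes $f$ with error $\epsilon$} if there are an efficiently computable $x(X)$, an efficient simulator $\Sim$ and a function $D$ such that:
\begin{itemize}
\item[(a)] $x(X)$ is uniform, and $(x(X),F(X))$ is $\epsilon$-close to $(x,\Sim(f(x)))$ for uniform $x$;
\item[(b)] $D(F(X))=f(x(X))$ with probability at least $1-\epsilon$.
\end{itemize}
The random choices made in the construction are public, and the errors are averaged over them. Encodings compose, and their errors add.

The first step arranges that each coordinate takes part in only boundedly many nonlinear terms. (Cryptographic maps with a restriction of this kind were studied in \cite{AIK2}.) We store each input bit as the outcome of a vote, and use random linear secret sharing to unlock only the table entries that agree with the outcome.

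\begin{lemma} \label{lem:sparse}
From a local map $f$ of polynomial size one can efficiently construct an encoding with error $o(1)$ of the form
\begin{equation} \label{eq:sparse}
F(X)=\sum_i\phi_i(X_i)+\sum_t\alpha_t(X_{i_t})\,\beta_t(X_{j_t})\,\bv_t.
\end{equation}
Here $\alpha_t,\beta_t$ are Boolean functions, the $\bv_t$ are binary vectors, and $i_t\neq j_t$. The size of each $\Omega_i$, and the number of products involving each $X_i$, are bounded by an absolute constant.
\end{lemma}
\begin{proof}
Let $n_1\geq n$ bound the numbers of inputs and outputs of $f$. By padding, assume that each output is a function of exactly four distinct inputs. Put $T=n_1^2$ and $M=2H+1$, where $H$ is a sufficiently large polynomial.

For each input position, choose $M$ independent uniform linear forms $\psi_1,\ldots,\psi_M$ on $\F_2^H$. Compute them by a polynomial-size circuit with $H$ source nodes, in which every other node is the sum of at most two earlier nodes, and every node is used at most twice. Call the $M$ distinct nodes holding the forms {\it voters}, and the first $T$ sources {\it terminals}.

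Give each node $v$ three uniform bits $c_v,z_v[0],z_v[1]$. Define the corresponding bit of $x(X)$, written $\xi$, to be the majority of the $c_v$ over the voters. The circuit contributes three kinds of output to $F$:
\begin{enumerate}
\item all sums $c_u+c_v$;
\item for each non-source node $v$ and each $\sigma\in\F_2$, the {\it check}
$$
z_v[\sigma]+\sum_{u\to v}z_u[\sigma+c_u+c_v],
$$
where $u$ ranges over the arguments of $v$;
\item for each voter $v$, the bit $z_v[0]$.
\end{enumerate}
In addition, each output function $f_o$ of $f$ receives $n_1$ {\it trials}. A trial takes a previously unused terminal from the circuit of each of the four relevant inputs, say $v_1,\ldots,v_4$. It contributes the output
$$
f_o(c_{v_1},\ldots,c_{v_4})+z_{v_1}[0]+\cdots+z_{v_4}[0].
$$

Group the twelve bits of each trial into one coordinate $X_i$, and let the three bits of every other node form a coordinate. Since
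$$
z_u[\sigma+c_u+c_v]=z_u[\sigma+c_u]+c_v\,(z_u[0]+z_u[1]),
$$
the map has the form (\ref{eq:sparse}), with the stated bounds.

Put $\tilde c_v=c_v+\xi$. Complementing all the $c_v$ of a circuit changes $\xi$ and fixes $\tilde c$. So $x(X)$ is uniform and independent of all the $\tilde c$ and $z$. The first kind of output is equivalent to $\tilde c$, and the other two depend only on $\tilde c$ and $z$.

Condition on $\tilde c$. Call $(z_v[\tilde c_v])_v$ the {\it majority layer} and $(z_v[\tilde c_v+1])_v$ the {\it minority layer}. The checks give, separately in each layer, the sum of every non-source node and its arguments. By a triangular change of variables, the checks and the source values of both layers are independent uniform bits. Given the checks, the $i$th voter reveals $\psi_i$ of the sources in one layer. This is the majority layer exactly when that voter has $\tilde c_v=0$.

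At least $H+2T$ voters are in the majority, except with probability $O(T/\sqrt M)$. Given this, two facts hold except with probability $O(2^{-T})$. The forms of the majority span all linear forms. The forms of the minority, together with the $T$ terminal coordinates, are linearly independent. With probability $1-o(1)$ this happens in every circuit. The circuit outputs then determine the majority layer, while the minority values at the terminals are uniform and independent of those outputs and of the majority layer.

Call a trial {\it open} if its four terminals have $\tilde c_v=0$. Its output is then $f_o(x)$ plus four known bits. Trials are open independently with probability $1/16$, so with probability $1-o(1)$ every $f_o$ has an open trial. This proves (b).

The output of any other trial is masked by a minority bit used in no other trial. These outputs are thus independent uniform bits, and remain so if we replace $f_o(c_{v_1},\ldots,c_{v_4})$ by $f_o(x)$. The simulator samples all bits afresh and makes this replacement in every trial. This proves (a).
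\end{proof}

The next step removes the products. The idea of amplifying a leaky additive encoding comes from \cite{BEGI}. We use an error-correcting code to keep the randomness logarithmic.

\begin{lemma} \label{lem:additive}
From a map as in Lemma \ref{lem:sparse} one can efficiently construct an additive map, with tables of polynomial size, that encodes it with error $o(1)$.
\end{lemma}
\begin{proof}
Let $\kappa$ be a large constant multiple of $\log n$. The greedy Gilbert--Varshamov construction finds, in time $2^{O(\kappa)}$, a linear code $C\subset\F_2^\kappa$ of dimension at least $0.9\kappa$ and distance greater than $\kappa/100$. Choose a uniformly random nonzero linear form $\theta$ on $C$.

For each product $\alpha\beta=\alpha_t(X_{i_t})\beta_t(X_{j_t})$, do the following. Enlarge $X_{i_t}$ by a uniform $c\in C$ with $\theta(c)=\alpha$, and enlarge $X_{j_t}$ by a uniform $c'\in C$. Put $v=\beta c+c'$. In (\ref{eq:sparse}), replace $\alpha\beta$ by
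$$
\theta(c')=\alpha\beta+\theta(v).
$$
Also append output {\it slots} indexed by $(p,\sigma)\in\{1,\ldots,\kappa\}\times\F_2$, each with values in $\F_2^{10}$. Give each of the two coordinates its own uniform mask for every slot. Coordinate $i_t$ adds its mask to slot $(p,\sigma)$ unless $c_p=\sigma$. Coordinate $j_t$ adds its mask unless $\beta\sigma+c'_p=1$. Thus the slot is zero if $c_p=\sigma$ and $v_p=1$, and is otherwise independently uniform.

The new map is additive. Each coordinate has gained $O(\kappa)$ bits, and is uniform on its enlarged range.

The set of $p$ having a zero slot contains $\supp v$. It contains each other $p$ independently with probability at most $2^{-9}<1/200$. Decoding to the nearest codeword therefore finds $v$, except with probability $e^{-\Omega(\kappa)}$. Knowing every $\theta(v)$, we recover $F(X)$.

For the simulation, note that $v$ is uniform on $C$ and independent of $X$, $\theta$ and $c$. The slots depend only on $v$, on the restriction of $c$ to $\supp v$, and on the masks. At most $2^{0.73\kappa}$ vectors have weight above $0.8\kappa$. So, except with probability $e^{-\Omega(\kappa)}$, the codewords vanishing on $\supp v$ form a space of dimension at least $0.1\kappa$, and $\theta$ is nonzero on that space. In that case the restriction of $c$ has the same law for both values of $\alpha$.

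The simulator therefore chooses each $v$ uniformly, generates the slots with $\theta(c)=0$, and adds each $\theta(v)\bv_t$ to $F(X)$. A union bound over the products finishes the proof.
\end{proof}

An arbitrary preimage under an encoding may be useless for inverting $f$. We deal with this by hashing, as Impagliazzo and Luby \cite{IL} did.

\begin{prop} \label{prop:weak}
Suppose that a one-way family of local maps exists. Then there are an efficiently samplable family of additive maps and a polynomial $P$ such that every efficient algorithm fails to find a preimage with probability at least $1/P(n)$, for all large $n$.
\end{prop}
\begin{proof}
Sample $f$, and use Lemmas \ref{lem:sparse} and \ref{lem:additive} to encode it by an additive map $\Phi$ with error $\epsilon=1/100$. Let $J$ be a polynomial bound on $\log_2\prod|\Omega_i|$. Choose $j$ uniformly from $\{0,\ldots,J\}$, and let $h(X)=\sum h_i(X_i)$ have independent uniform table entries in $\F_2^j$. Our additive map is $(\Phi,h)$. Suppose that an algorithm inverts it with failure probability below $\epsilon/(J+1)$. Its failure probabilities for the individual values of $j$ then sum to at most $\epsilon$.

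Put $Y=\Phi(X)$, and consider running the algorithm with $j=\lfloor\log_2|\Phi^{-1}(Y)|\rfloor$. It fails with probability at most $\epsilon$. Call $X'$ {\it sound} if $f(x(X'))=D(\Phi(X'))$. The input $X$ is unsound with probability at most $\epsilon$. Distinct inputs collide under $h$ with probability $2^{-j}$, so the expected number of other unsound inputs with the same image $(Y,h(X))$ is at most $2\epsilon$. Thus the algorithm returns a sound element of $\Phi^{-1}(Y)$ with probability at least $1-4\epsilon$.

Now replace $h(X)$ by a uniform element of $\F_2^j$. Given $Y$, the density of the old input distribution with respect to the new one has mean square at most $1+2^j/|\Phi^{-1}(Y)|\leq2$. By the Cauchy--Schwarz inequality, the probability of returning a sound element is still at least $(1-4\epsilon)^2/2$.

To invert $f$ at $y$, put $Y=\Sim(y)$ and try every $j$ with a random $h$ and a uniform hash value. Test whether any answer $X'$ has $f(x(X'))=y$. By (a) and (b), this succeeds with probability at least $(1-4\epsilon)^2/2-2\epsilon>1/3$. That cannot happen for infinitely many $n$.
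\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Suppose that a one-way family of local maps exists. Sample an additive map $\Phi$ from Proposition \ref{prop:weak}, and put $\epsilon=1/(4P(n))$. By adding trivial coordinates, assume that $N\geq d$.

Build a core over $\F_2^d$ with one port, labeled $\phi_i(\xi)$, for each $i$ and each $\xi\in\Omega_i$. Join a side vertex $s_i$ of weight $1$ to the ports belonging to $\Omega_i$. The $s_i$ are the in-vertices, and the gate is the out-vertex. The first steps of a random route select a uniform input $X$, and the remainder consists of $N$ independent tours.

Choose $Z$ as in Corollary \ref{cor:hide}, and then let $W$ be a sufficiently large polynomial. A step from a port to an in-vertex has probability at most $1/W$. Together with (T), this shows that with probability at least $1-\epsilon$ the route is tame and visits each in-vertex only once. Any route with the same trace then also visits each in-vertex once. Its flux is $\Phi(\tilde X)$, where $\tilde X$ records its first steps. By Lemma \ref{lem:rigid}, $\Phi(\tilde X)=\Phi(X)$.

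Given only $Y=\Phi(X)$, we can simulate the trace. Run $N$ tours from the hubs
$$
l_{Y_1\be_1},\ \ldots,\ l_{Y_d\be_d},\ l_0,\ \ldots,\ l_0,
$$
and add one visit to each $s_i$. These labels sum to $Y$, so for every $X$ the result is $\epsilon$-close to the true trace, by Corollary \ref{cor:hide}. A retracing algorithm that fails with probability at most $\epsilon$ would thus invert $\Phi$ with failure probability at most $3\epsilon<1/P(n)$. Hence every efficient retracing algorithm fails with probability greater than $\epsilon$ for all large $n$. By Lemma \ref{lem:twins} with $K=1$, the same holds after the weights are removed.

Finally, take the disjoint union of $\lceil n/\epsilon\rceil$ independent copies, and make it connected by adding edges between out-vertices. Retracing the union requires retracing every copy. Yao's direct product lemma says that if instances can be sampled and solutions checked efficiently, and every efficient solver fails with probability at least an inverse polynomial $\epsilon$, then solving $\lceil n/\epsilon\rceil$ independent instances succeeds with negligible probability (see \cite[Section 2.3]{G}). So this family is one-way.

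Conversely, suppose that a one-way family of mazes exists. Given a maze, let $g$ be the following map on bit strings. It runs each walker for at most $2n|V|^3$ steps, choosing each step by reducing $n$ fresh bits modulo the degree. It outputs the trace, and a bit saying whether all walkers have stopped. Up to negligible error, its output is the trace of a random route. Any preimage of such an output gives a route with that trace, so $g$ is hard to invert.

Each output bit of $g$ is computed by a branching program of polynomial size, which stores the current walker, time and vertex, one residue and one counter. From such programs, the construction of \cite{AIK} efficiently produces a local map $\hat g(x,r)$ with two properties. Its value determines $g(x)$, and its distribution for uniform $r$ can be sampled efficiently from $g(x)$. An inverter for $\hat g$ would therefore invert $g$. So the maps $\hat g$ form a one-way family of local maps.
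\end{proof}

\section{Open problems}

These results leave several questions unanswered.

\begin{enumerate}
\item Does Theorem \ref{thm:many} hold with a single walker? Our proof needs each coordinate of the additive map to be chosen exactly once, and uses separate starting points to ensure this.
\item Can retracing be hard on graphs of bounded degree? Is there an efficient algorithm for simple random walk in a box of $\Z^3$?
\item The hardness in Theorem \ref{thm:one} depends on the graph being freshly sampled. Is there an explicit sequence of graphs that stays hard for one walker, even after unlimited preprocessing into advice of polynomial length?
\item Suppose that the transition probabilities are arbitrary and unknown. Can it be computationally hard to deduce them from independent traces, even when polynomially many traces suffice statistically?
\end{enumerate}

\end{document}
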